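# STABILITY CONSTRAINTS, INCENTIVES ON BOTH SIDES, AND RANDOM DICTATORSHIP

Claude

*Autonomous unpublished manuscript*

Roth, Rothblum and Vande Vate (1993) studied the linear inequalities that describe lotteries over stable matchings, and used them to show that no man can manipulate the men-optimal stable matching. This paper asks how far the right-hand sides of the stability constraints must be lowered if the women are to be truthful as well. We consider lotteries over deterministic mechanisms that are individually rational and strategy-proof for both sides. With $q$ women and $p\ge 16q^2$ men, every such lottery has a profile at which the mutually acceptable pairs are $q$ disjoint couples, and yet the expected number of marriages is at most $1+5q/\sqrt p$. As the number of men grows, the best attainable right-hand side therefore tends to $1/q$, which is obtained by letting one randomly chosen woman marry. With $n$ agents on each side it is $O(n^{-1/2})$. If the deterministic mechanisms use only the mutually acceptable pairs and their rankings, the best value is exactly $(p+q-1)/pq$ for all $p$ and $q$. Two examples show that the main bound fails if all partners are acceptable, or if truthfulness is required only in expectation.

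**1. Introduction.** The stable matchings of a marriage market are the extreme points of a polytope (Vande Vate (1989), Rothblum (1992)). Besides the matching and individual rationality constraints, its description has one *stability constraint* for each mutually acceptable pair, with right-hand side 1. Roth, Rothblum and Vande Vate (1993) read the points of this polytope as lotteries, and derived from linear programming duality the theorem of Dubins and Freedman (1981) and Roth (1982) that the men-optimal stable matching gives no man a reason to lie. So the stability constraints can be met in full while one side of the market is kept truthful.

They cannot be met in full while both sides are kept truthful (Roth (1982)). The linear description lets us measure the conflict. We replace the right-hand side 1 by a number $\alpha$ and ask how large $\alpha$ can be. One value is easy to reach. If there are $q$ women, choose one at random, marry her to her favorite among the men who accept her, and leave everybody else single. This *random dictatorship* attains $\alpha=1/q$, but it never arranges more than one marriage.

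Our main result is that, when men are plentiful, no lottery over deterministic, individually rational, strategy-proof mechanisms has an appreciably better guarantee. The failure occurs at very simple profiles. Each woman belongs to exactly one mutually acceptable pair and no two of these pairs overlap, so there is no competition to resolve. Even so, with $p\ge16q^2$ men, there is such a profile at which only $1+5q/\sqrt p$ of the $q$ couples are married in expectation, at most (Theorem 5).

This also locates the limit of the one-sided incentive theorem. If truthfulness is demanded for the men and for $k\ge1$ of the women, the best value of $\alpha$ for such lotteries lies between $1/(k+1)$ and $1/k+o(1)$ as the number of men grows.

Several impossibility theorems precede ours. Alcalde and Barberà (1994) showed that strategy-proofness is incompatible with individual rationality and Pareto efficiency, and Alva and Manjunath (2020) extended this to fractional matchings. Takagi and Serizawa (2010) showed that no strategy-proof rule always marries two people who rank each other first. These theorems show that a desirable property must fail at some profile. The size of the failure has mainly been studied by computation. Ravindranath et al. (2021) trained mechanisms for small markets and observed low welfare when they imposed individual rationality and came close to strategy-proofness. Sugano (2025) minimized the violation of the stability constraints over strategy-proof mechanisms with three agents on each side and complete lists. We know of no earlier bound on $\alpha$ for lotteries over arbitrary strategy-proof, individually rational mechanisms that tends to zero as the market grows.

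The closest structural result is that of Rodríguez-Álvarez (2009), which builds on Pápai (2004). Under two further axioms, nonbossiness and flexibility, it characterizes the strategy-proof, individually rational rules for coalition formation. In a marriage market the rules it describes confine all marriages to a fixed forest. Theorem 5 assumes neither axiom, and this is the source of the difficulty. An agent who lists someone who rejects him does not change his own outcome, but he may change everybody else's. There need not be any fixed graph of permitted marriages to examine.

We overcome this with a linear identity that the incentive constraints impose on any two men and two women (§4). The identity excludes a certain four-cycle, and a counting argument in the manner of Kővári, Sós and Turán (1954) then gives the bound (§5). When a mechanism ignores unreciprocated entries, longer cycles can be excluded too, and we obtain the exact value of $\alpha$ for all $p$ and $q$ (§6). In §7 we show by example that two assumptions of the main theorem are needed.

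**2. The marriage model.** There is a set $M$ of $p$ men and a set $W$ of $q$ women. Each agent $v$ submits a *list* $L_v$, which names, from best to worst, the agents of the other side whom $v$ prefers to remaining single. Every list may be submitted, including the empty one. We write $s>_v t$ if $s$ precedes $t$ in $L_v$. A pair is *acceptable* at the profile $L$ if each of its members lists the other, and $A(L)$ is the set of acceptable pairs. An entry $u$ of $L_v$ is *one-sided* if $u$ does not list $v$. (Our impossibility results also apply if agents rank their unacceptable partners, since we may fix the order in which they do so.)

A *mechanism* assigns to each profile $L$ a vector $x=x(L)\ge0$ with

$$(1)\qquad \sum_{j\in W}x_{m,j}\le1\ \text{ for each } m\in M,\qquad \sum_{i\in M}x_{i,w}\le 1\ \text{ for each } w\in W,$$

$$(2)\qquad x_{m,w}=0\quad\text{for each }(m,w)\notin A(L).$$

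Thus individual rationality is part of the definition. We write $x_{w,m}$ for $x_{m,w}$ when convenient. By Birkhoff's Theorem, $x(L)$ gives the marriage probabilities of a lottery over matchings. The mechanism is *deterministic* if $x(L)$ is always integer. It is *$\alpha$-stable* if at every profile

$$(3)\qquad \sum_{j>_m w}x_{m,j}+\sum_{i>_w m}x_{i,w}+x_{m,w}\ \ge\ \alpha\quad\text{for each }(m,w)\in A(L).$$

For $\alpha=1$ these are the usual stability constraints.

A mechanism is *strategy-proof for $v$* if, for every profile $L$, every list $L'_v$ and every initial segment $S$ of $L_v$,

$$(4)\qquad \sum_{u\in S}x_{v,u}(L)\ \ge\ \sum_{u\in S}x_{v,u}(L'_v,L_{-v}).$$

That is, the truthful outcome stochastically dominates every other outcome that $v$ can obtain. A mechanism is *strategy-proof* if it is so for every agent. It is *universally strategy-proof* if it is a convex combination of deterministic strategy-proof mechanisms, with weights that do not depend on the profile. Agents then have no reason to lie even if they know the result of the random draw.

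Let $\alpha(p,q)$ be the largest $\alpha$ for which some universally strategy-proof mechanism is $\alpha$-stable.

The *dictatorship of $w$* marries $w$ to the first man on her list who lists her, if there is one, and marries nobody else. It is strategy-proof, and it satisfies (3) with $\alpha=1$ for all pairs containing $w$. Averaging over the women gives

$$(5)\qquad \alpha(p,q)\ge 1/q .$$

**3. Menus.** In this section and the next we fix a deterministic strategy-proof mechanism. The *menu* $O_v$ of agent $v$ is the set of agents $u$ such that $v$ marries $u$ upon submitting the list $(u)$. It depends only on the lists of the other agents, and by (2) each of its members lists $v$. Menus are the familiar option sets of the theory of strategy-proofness (see Barberà and Peleg (1990)).

We call a pair $(u,v)$ *open* if its members are married when they submit $(v)$ and $(u)$. Whether a pair is open depends only on the lists of the agents outside it.

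LEMMA 1. (a) *Each agent $v$ marries the first member of $L_v$ that lies in $O_v$, and is single if there is none.*

(b) *Suppose $u$ lists $v$, and every entry preceding $v$ in $L_u$ is one-sided. Then $u\in O_v$ if and only if $(u,v)$ is open.*

PROOF. If $v$ can obtain $u$ with some list, then (4), applied to the true list $(u)$, shows that $u\in O_v$. If $u\in O_v$ and $v$ lists $u$, then (4) shows that $v$ marries $u$ or someone better. This proves (a).

For (b), let $v$ submit $(u)$. No entry preceding $v$ in $L_u$ lies in $O_u$. So, by (a), the two are married exactly when $v\in O_u$, and this says that the pair is open. $\square$

Let $a,b,c,d$ be distinct agents, with $a,c$ on one side and $b,d$ on the other. We think of them as a path in this order. Let $Z_b$ be the indicator of $\{a,c\}\subseteq O_b$, and let $Z_c$ be the indicator of $\{b,d\}\subseteq O_c$. Square brackets specify lists, so that $Z_b[c:(d,b)]$ is the value of $Z_b$ when $c$ submits $(d,b)$.

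LEMMA 2. *For any fixed lists of the agents other than $b$ and $c$,*

$$(6)\qquad Z_b[c:(b)]-Z_b[c:(d,b)]\ =\ Z_c[b:(c)]-Z_c[b:(a,c)],$$

$$(7)\qquad Z_b[c:(b,d)]\ =\ Z_b[c:(b)],$$

$$(8)\qquad Z_b[c:(b)]=1\ \text{ implies }\ Z_c[b:(a,c)]=0 .$$

PROOF. By Lemma 1(a), for every list of $c$,

$$Z_b=x_{b,c}[b:(c)]-x_{b,c}[b:(a,c)],$$

and for every list of $b$,

$$Z_c=x_{b,c}[c:(b)]-x_{b,c}[c:(d,b)].$$

Substituting these expressions turns both sides of (6) into the same alternating sum of four values of $x_{b,c}$. Equation (7) follows from the first expression, because $x_{b,c}$ is the same whether $c$ submits $(b)$ or $(b,d)$.

For (8), let $c$ submit $(b)$ and let $b$ submit $(a,c)$. Since $a\in O_b$, agent $b$ marries $a$. Hence $b\notin O_c$. $\square$

**4. Two men and two women.** We now close the path into a cycle. In the next lemma the market consists of the women $a,c$ and the men $b,d$, and $Z_v$ indicates that the menu of $v$ contains both agents of the other side. Note that $Z_v=0$ unless both of them list $v$. Lemma 2 applies to each path around the cycle, in either direction.

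LEMMA 3. *Let $a$ submit $(b,d)$. Then the following cannot all hold:*

$$(9)\qquad Z_c[b:(c),\,d:(c)]=1,\qquad Z_b[c:(b),\,d:(c)]=1,\qquad Z_d[b:(c),\,c:(d)]=1 .$$

PROOF. For lists $\lambda$ of $a$ and $\rho$ of $b$, define

$$D(\lambda,\rho)=Z_c[d:(c)]-Z_c[d:(a,c)]=Z_d[c:(d)]-Z_d[c:(b,d)].$$

The two expressions agree by (6) for the path $b,c,d,a$. We will establish the identity

$$(10)\qquad D\big((b,d),(c)\big)=D\big((b,d),(a,c)\big).$$

First let $a$ submit $(d)$. By the first expression for $D$, the number $D((d),(c))-D((d),(a,c))$ is the difference between the values of

$$Z_c[b:(c)]-Z_c[b:(a,c)]$$

at the lists $(c)$ and $(a,c)$ of $d$. By (6) for the path $a,b,c,d$, each of these is a difference of two values of $Z_b$. Since $a$ does not list $b$, they all vanish. So

$$(11)\qquad D\big((d),(c)\big)=D\big((d),(a,c)\big).$$

Next let $E(\rho)=D((d),\rho)-D((b,d),\rho)$. By the second expression for $D$, and by (6) for the path $c,d,a,b$, the number $E(\rho)$ is the difference between the values of

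$$Z_a[d:(a)]-Z_a[d:(c,a)]$$

at the lists $(d)$ and $(b,d)$ of $c$. Hence $E((c))=0$, because $b$ does not list $a$. Also $E((a,c))=E((a))$, by (7) for the path $d,a,b,c$. Finally $E((a))=0$, because $Z_c$, and therefore $D$, vanishes when $b$ does not list $c$. So $E((c))=E((a,c))=0$, and (10) follows from (11).

Now let $a$ submit $(b,d)$ and assume (9). Applying (8) to the paths $a,b,c,d$ and $a,d,c,b$ gives

$$Z_c[b:(a,c),\,d:(c)]=0,\qquad Z_c[b:(c),\,d:(a,c)]=0 .$$

The left-hand side of (10) is then 1, while the right-hand side is at most 0. This is a contradiction. $\square$

**5. The main bound.** We return to $p$ men and $q$ women, and number the agents on each side. A *configuration* $Q$ specifies, for each woman $w$, a set $T_w\subseteq M$ and a man $\pi_w\in T_w$. It determines a profile as follows.

- Man $m$ lists the women $w$ with $m\in T_w$, in numerical order.
- Woman $w$ lists the men outside $T_w$, in numerical order, followed by $\pi_w$.

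The acceptable pairs are exactly the pairs $(\pi_w,w)$. A man is *free* if he is not $\pi_w$ for any $w$. We write $O_m(Q)$ for the menu of $m$ at this profile.

LEMMA 4. *Fix a deterministic strategy-proof mechanism, a configuration $Q$ and distinct women $a,c$. For a free man $m\in T_c\setminus T_a$, let $Q-m$ be the configuration obtained by removing $m$ from $T_c$. Then at most one such man has $\{a,c\}\subseteq O_m(Q-m)$.*

PROOF. Suppose two such men $b,d$ do, with $b$ numerically first. We construct a mechanism for the market $\{a,b,c,d\}$ that contradicts Lemma 3.

Give all other agents their lists in $Q$. For each of the four agents, extend every list in the small market to a list in the large one by inserting the outside entries that the agent has in $Q$, keeping $\pi_a$ and $\pi_c$ last on the two women's lists. Choose the extensions so that:

- the list $(b,d)$ of $a$, and the lists $(c)$ of $b$ and $d$, become their lists in $Q$;
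- the lists $(b)$ and $(d)$ of $c$ become her lists in $Q-b$ and $Q-d$.

The small mechanism runs the given one on the extended lists and keeps the marriages among the four agents.

Since $b$ and $d$ are free, all inserted entries are one-sided, apart from the last entries of the two women. By Lemma 1(a), each of the four agents therefore marries the first member of his or her small list that lies in the large menu, if there is one, and is otherwise single in the small market. So the small mechanism is strategy-proof, and its menus are the large menus restricted to the four agents.

Let $a$ submit $(b,d)$. When $c$ submits $(b)$ and $d$ submits $(c)$, all agents other than $b$ have their lists in $Q-b$. This gives the second equation of (9). If in addition $b$ submits $(c)$, then he marries $c$, so $b\in O_c[b:(c),\,d:(c)]$. The same argument for $Q-d$ gives the third equation of (9), and shows that $d\in O_c[b:(c),\,d:(c)]$. So the first equation holds as well, contrary to Lemma 3. $\square$

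Call a profile *separated* if its acceptable pairs are $q$ disjoint couples. The only stable matching at such a profile marries all of them.

THEOREM 5. *Let $p\ge16q^2$. There is a probability distribution on separated profiles under which every deterministic strategy-proof mechanism arranges at most $1+5q/\sqrt p$ marriages on average. Consequently, every universally strategy-proof mechanism has a separated profile $L$ with*

$$\sum_{(m,w)}x_{m,w}(L)\ \le\ 1+\frac{5q}{\sqrt p}.$$

PROOF. The case $q=1$ is trivial, so let $q\ge2$. Put $\delta=q/\sqrt p\le1/4$ and $K=\lceil q\sqrt p/2\rceil$. Then

$$(12)\qquad \frac qK\le\delta,\qquad \frac{q^2}{2K}\le\delta,\qquad \frac{2K}{p}\le\frac{9\delta}{8},\qquad \frac{q^2}{p}\le\frac\delta4 .$$

Choose a random configuration $Q$, independently for each woman $w$, as follows. The size of $T_w$ is uniform on $\{K+1,\dots,2K\}$, the set $T_w$ is uniform among the sets of that size, and $\pi_w$ is uniform on $T_w$. The distribution in the theorem is that of the resulting profile, conditioned on the men $\pi_w$ being distinct. This event has probability at least $1-q^2/(2p)\ge1-\delta/8$.

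Fix a deterministic strategy-proof mechanism. All probabilities below are unconditioned. Let $\gamma_w$ be the probability that $(\pi_w,w)$ is open, and let $\Gamma=\sum_w\gamma_w$. By Lemma 1, a couple in a separated profile is married exactly when it is open. So the average we must bound is at most $\Gamma/(1-\delta/8)$.

Choose a man $m$ uniformly from $M$, independently of $Q$. Let $Y=|O_m(Q)|$ if $m$ is free, and $Y=0$ otherwise. We estimate $\mathbb E\,Y$ from both sides.

*The lower estimate.* Fix $w$. Whether a pair $(i,w)$ is open is determined by $i$, the set $T_w\setminus\{i\}$, and the data of the other women. Let $m^*$ be uniform on $M\setminus T_w$. Each of

$$(\pi_w,\ T_w\setminus\{\pi_w\})\qquad\text{and}\qquad(m^*,\ T_w)$$

consists of a set that is uniform given its size, together with a uniform man outside it. Both are independent of the data of the other women. The size is uniform on $\{K,\dots,2K-1\}$ in the first case and on $\{K+1,\dots,2K\}$ in the second. Hence $(m^*,w)$ is open with probability at least $\gamma_w-1/K$.

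Since $|T_w|\le2K$, it follows that

$$\Pr\big(m\notin T_w\text{ and }(m,w)\text{ is open}\big)\ \ge\ (1-2K/p)(\gamma_w-1/K).$$

In this event $w\in O_m(Q)$, by Lemma 1(b). The probability that $m$ is not free is at most $q/p$. Summing over $w$, we get

$$(13)\qquad \mathbb E\,Y\ \ge\ \Big(1-\frac{2K}p\Big)\Big(\Gamma-\frac qK\Big)-\frac{q^2}p .$$

*The upper estimate.* Fix distinct women $a,c$, and consider the pairs $(Q,m)$ in which $m$ is free and $\{a,c\}\subseteq O_m(Q)$. For such a pair, $m$ lies in neither $T_a$ nor $T_c$. Map the pair to the configuration obtained by adding $m$ to $T_c$. By Lemma 4 this map is one-to-one.

A given choice of $(T_c,\pi_c)$ with $|T_c|=N$ has probability $1/\big(KN\binom pN\big)$. The number of choices with $|T_c|=N+1$ is $(N+1)\binom p{N+1}=(p-N)\binom pN$. The map does not alter the data of the other women. Therefore

$$\Pr\big(m\text{ is free and }\{a,c\}\subseteq O_m(Q)\big)\ \le\ \frac1p\sum_{N=K+1}^{2K}\frac{p-N}{KN}\ \le\ \frac1K .$$

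Every nonnegative integer $Y$ satisfies $Y\le1+\binom Y2$. Hence

$$(14)\qquad \mathbb E\,Y\ \le\ 1+\frac{q^2}{2K}.$$

Combining (12), (13) and (14), and using $\delta\le 1/4$, we obtain

$$\Gamma\ \le\ \delta+\frac{1+5\delta/4}{1-9\delta/8}\ \le\ 1+\frac{9\delta}2,\qquad \frac{\Gamma}{1-\delta/8}\ \le\ 1+5\delta .$$

This proves the first assertion. The distribution does not depend on the mechanism, so the same bound on the average holds for every convex combination of such mechanisms. The second assertion follows. $\square$

Each dictatorship arranges exactly one marriage at every separated profile. So the leading term in Theorem 5 cannot be reduced.

COROLLARY 6. *If $p\ge16q^2$, then*

$$\frac1q\ \le\ \alpha(p,q)\ \le\ \frac1q+\frac5{\sqrt p}.$$

*Moreover, every universally strategy-proof mechanism then has a profile at which two agents who rank each other first are married with probability at most $1/q+5/\sqrt p$.*

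PROOF. The first inequality is (5). At the profile given by Theorem 5, some couple has $x_{m,w}\le1/q+5/\sqrt p$, and its constraint (3) reads $x_{m,w}\ge\alpha$. For the last assertion, let $m$ and $w$ in turn move each other to the top of their lists. Their other entries are one-sided, so by Lemma 1(a) this does not change $x_{m,w}$. $\square$

The next corollary describes the passage from incentives on one side to incentives on both.

COROLLARY 7. *Fix $k\ge1$ of the women, and let $p\ge16k^2$. Consider the convex combinations of deterministic mechanisms that are strategy-proof for all men and for these $k$ women. One of them is $1/(k+1)$-stable, and none is $\alpha$-stable for $\alpha>1/k+5/\sqrt p$.*

PROOF. Give equal weight to the dictatorships of the $k$ women and to the men-optimal stable matching of the market without them. The last mechanism ignores the lists of the $k$ women, and it is strategy-proof for the men (Dubins and Freedman (1981), Roth (1982)). Each stability constraint is met in full by one of these $k+1$ mechanisms.

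For the bound, let the other women list nob, let the men list only the $k$ women, and apply Corollary 6. $\square$

COROLLARY 8. *For $n\ge16$, $\ \alpha(n,n)\le18/\sqrt n$.*

PROOF. Apply Corollary 7 with $k=\lfloor\sqrt n/4\rfloor\ge\sqrt n/8$. $\square$

**6. Regular mechanisms.** The system (1)–(3) depends only on the acceptable pairs and on how their members rank them. Call a mechanism *regular* if it too depends only on these data, that is, if deleting a one-sided entry never changes $x$.

This class contains every deterministic mechanism that is *group strategy-proof*, in the sense that no coalition can misreport so as to make one member better off and none worse off. Indeed, by Lemma 1(a), deleting a one-sided entry of $v$ does not change the partner of $v$. If it changed the outcome for some other agent $u$, then $\{u,v\}$ could manipulate at one of the two profiles.

For regular mechanisms we can exclude cycles of every length. Fix a regular, deterministic, strategy-proof mechanism. Let $G$ be the bipartite graph of those pairs that are open when all other agents submit empty lists. A *profile on a path* $v_0,v_1,\dots,v_k$ is one in which the agents on the path list only their neighbors on it, and all other lists are empty.

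Given the lists of $v_{j+1},\dots,v_k$ in such a profile, let $\xi_j$ be the indicator of $v_{j+1}\in O_{v_j}$ when each $v_i$ with $i<j$ submits $(v_{i+1})$. If the pair $(v_j,v_{j+1})$ is open for these lists, then Lemma 1 gives

$$(15)\qquad \xi_j=\begin{cases}1&\text{if } v_{j+1}\text{ ranks } v_j\text{ first},\\ 1-\xi_{j+1}&\text{if } v_{j+1}\text{ submits }(v_{j+2},v_j).\end{cases}$$

LEMMA 9. *If $v_0,\dots,v_k$ is a path in $G$, then $(v_0,v_1)$ is open at every profile on the path. Moreover, (15) holds for all $0\le j<k$.*

PROOF. We use induction on $k$. The case $k=1$ is the definition of $G$, so let $k\ge2$.

Let $j\ge1$, and let each $v_i$ with $i\le j$ submit $(v_{i+1})$. The entries of $v_0,\dots,v_{j-1}$ are then one-sided. By regularity and the induction hypothesis, $(v_j,v_{j+1})$ is open. So (15) holds for $j\ge1$.

Let $g$ be the indicator that $(v_0,v_1)$ is open, viewed as a function of the lists of $v_2,\dots,v_k$. It equals 1 when these lists are empty, so it remains to show that $g$ is constant. We show, for $j=2,\dots,k$ in turn, that $g$ does not depend on the list of $v_j$.

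Suppose this is known for $v_2,\dots,v_{j-1}$. In evaluating $g$ we may then assume that $v_{j-1}$ does not list $v_j$. (For $j=2$ this holds by the definition of an open pair.) By regularity, the list of $v_j$ can matter only through whether it contains $v_{j+1}$. This settles the case $j=k$. For $j<k$, fix the lists beyond $v_j$. It suffices to compare the lists $(v_{j-1})$ and $(v_{j-1},v_{j+1})$ of $v_j$.

Let $v_0$ submit $(v_1)$, and let $Z_i$ be the indicator of $\{v_{i-1},v_{i+1}\}\subseteq O_{v_i}$. For a function $F$ of the lists, put

$$\Delta_i^+F=F[v_i:(v_{i-1})]-F[v_i:(v_{i+1},v_{i-1})],$$

$$\Delta_i^-F=F[v_i:(v_{i+1})]-F[v_i:(v_{i-1},v_{i+1})].$$

Equation (6) says that $\Delta^+_{i+1}Z_i=\Delta_i^-Z_{i+1}$. Operators with different subscripts commute, so

$$(16)\qquad \Delta_2^+\cdots\Delta^+_{j-1}Z_1\ =\ \Delta_1^-\cdots\Delta^-_{j-2}Z_{j-1},$$

where both products are empty if $j=2$.

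By (7), the right-hand side of (16) is the same for the two lists of $v_j$. On the left, $Z_1=g\,\xi_1$, and $g$ does not depend on the lists of $v_2,\dots,v_{j-1}$. Since $v_j$ ranks $v_{j-1}$ first, repeated use of (15) gives $\Delta_2^+\cdots\Delta_{j-1}^+\xi_1=(-1)^{j}\cdot(-1)^{j}=1$; indeed each step reads $\Delta^+_{i+1}\xi_i=1-(1-\xi_{i+1})=\xi_{i+1}$, and $\xi_{j-1}=1$. So the left-hand side equals $g$, which is therefore the same for the two lists. $\square$

THEOREM 10. *For all $p$ and $q$, the largest $\alpha$ for which a convex combination of regular, deterministic, strategy-proof mechanisms can be $\alpha$-stable is*

$$\frac{p+q-1}{pq}.$$

*The same value holds for convex combinations of deterministic group strategy-proof mechanisms.*

PROOF. We first show that $G$ is a forest. Suppose it has a cycle $v_0,\dots,v_{r-1}$, where $r$ is necessarily even. Let each agent on the cycle list its successor and then its predecessor, and let all other lists be empty.

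If $v_0$ submits $(v_1)$ instead, then the entry $v_0$ on the list of $v_{r-1}$ becomes one-sided and may be deleted. This leaves a profile on a path. By Lemma 9, $\xi_{r-2}=1$ and $\xi_j=1-\xi_{j+1}$ for $j<r-2$. Hence $\xi_0=1$, so $v_1\in O_{v_0}$, and $v_0$ marries $v_1$ at the original profile. The same argument shows that $v_1$ marries $v_2$, which is impossible.

Thus $G$ has at most $p+q-1$ edges. Consider the $pq$ profiles at which one man and one woman list each other and all other lists are empty. For any convex combination of such mechanisms, at one of these profiles the pair is married with probability at most $(p+q-1)/pq$. This proves the upper bound.

For the converse, let $T$ be a spanning tree of the complete bipartite graph on $M\cup W$, and keep only the acceptable pairs that lie in $T$. As long as such a pair remains, some two agents are each other's first choice among the remaining pairs, since a walk along first choices in a tree must eventually reverse. Marry two such agents, remove them, and repeat. The result $\mu_T$ is the unique stable matching of the restricted market. (Rules of this kind appear in Pápai (2004) and Rodríguez-Álvarez (2009).)

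To see that this mechanism is group strategy-proof, suppose a coalition obtains $\mu'\ne\mu_T$ with no member worse off. Then $\mu'$ uses only pairs of $T$ that are truly acceptable. As $\mu_T$ is a maximal matching among those pairs, some couple of $\mu_T$ is missing from $\mu'$. Take the first such couple to be formed. Both its members are worse off under $\mu'$, so neither belongs to the coalition. They therefore block $\mu'$ in the restricted market at the reported lists, which is a contradiction.

Finally, choose a man and a woman uniformly at random, and let $T$ consist of all pairs containing either of them. Each pair lies in $T$ with probability $(p+q-1)/pq$, and its stability constraint is then met in full. $\square$

**7. Two examples.** The first example shows that Corollary 6 depends on the right of agents to declare partners unacceptable. It uses the path-growing method of Drake and Hougardy (2003), in a form reminiscent of the "you request my house, I get your turn" rule of Abdulkadiroğlu and Sönmez (1999).

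EXAMPLE 1. Let $p\ge q$, and allow only complete lists. A fixed woman $w_1$ names her favorite man $m_1$. He names his favorite $w_2$ among the other women, she names her favorite $m_2$ among the men not yet named, and so on up to $m_q$.

Let $\mu^1$ consist of the pairs $(m_i,w_i)$, and let $\mu^2$ consist of the pairs $(m_i,w_{i+1})$. Each is a deterministic strategy-proof mechanism, because every agent either has no influence on his or her partner, or chooses from a set that he or she cannot influence.

In any pair, the member who appears first in the sequence names someone at least as good as the other member. So each stability constraint is met in full by $\mu^1$ or by $\mu^2$. Their average is $1/2$-stable, whatever the size of the market.

The second example shows that universal strategy-proofness cannot be weakened to (4). It uses the following standard observation. Fix the lists of the agents other than $v$. Let $f$ be a nondecreasing submodular function on the sets of agents who list $v$, with $f(\emptyset)=0$. Suppose that, for every list of $v$, each acceptable partner $u$ has $x_{v,u}=f(B\cup\{u\})-f(B)$, where $B$ is the set of acceptable partners preceding $u$. Then (4) holds for $v$. Indeed, no list puts probability greater than $f(S)$ on a set $S$ of such agents, and a list that ranks $S$ first among them attains this value.

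EXAMPLE 2. Let $q=2$, with any number of men, and write $\bar w$ for the woman other than $w$. If $w$ lists $m$, let $B_{m,w}$ be the set of men who list $w$ and precede $m$ on her list. Let $Y_w$ be the set of men who submit $(\bar w,w)$ and are listed by $\bar w$. For sets of men $S$ and $S'$, let $\Pi(S,S')=2^{-|S|-|S'|}$ if they are disjoint, and $\Pi(S,S')=0$ otherwise. For an acceptable pair $(m,w)$, put $B=B_{m,w}$ and define $x_{m,w}$ by

$$7x_{m,w}=\mathbf 1_{B=\emptyset}+3\cdot2^{-|B|}-\mathbf 1_{m\in Y_w}\,\Pi(B,B_{m,\bar w})+\frac12\sum_{i\in B\cap Y_w}\Pi\big(B\setminus\{i\},\,B_{i,\bar w}\setminus\{m\}\big).$$

Then

$$(17)\qquad 2\cdot2^{-|B|}\ \le\ 7x_{m,w}-\mathbf 1_{B=\emptyset}\ \le\ (3+|B|)\,2^{-|B|}.$$

For a woman $w$, we have $x_{m,w}=f(B\cup\{m\})-f(B)$, where

$$7f(S)=\mathbf 1_{S\ne\emptyset}+6\big(1-2^{-|S|}\big)-\sum_{i\in S\cap Y_w}\Pi\big(S\setminus\{i\},\,B_{i,\bar w}\big).$$

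To verify this, treat the cases $m\in B_{i,\bar w}$ and $m\notin B_{i,\bar w}$ separately. The function $f$ does not depend on her list, is at most 1, and is increasing by (17). It is also submodular. When a man is added to $B$, the second term of $7x_{m,w}$ falls by $\frac32\cdot2^{-|B|}$, while the last two terms rise by at most $2^{-|B|}$ and $\frac12\cdot2^{-|B|}$ respectively.

For a man $m$ with two acceptable partners, the probability of his first choice is what it would be if he listed her alone. The probability of his second choice is lower than that by $\Pi(B_{m,w},B_{m,\bar w})/7$, whichever order he chooses. So his probabilities also arise from a nondecreasing submodular function. Their sum is $4/7+3/7$ if both sets $B_{m,w}$ and $B_{m,\bar w}$ are empty, and at most $6/7$ otherwise, by (17). Thus $x$ is a strategy-proof mechanism.

It is $4/7$-stable. Suppose first that $B_{m,w}=\emptyset$. Then $x_{m,w}=4/7$ unless $m\in Y_w$. In that case the shortfall is $2^{-|B_{m,\bar w}|}/7$, and $x_{m,\bar w}$ covers it by (17). If $B_{m,w}\ne\emptyset$, then the first two acceptable partners of $w$ contribute at least $3/7$ and $1/7$ to (3).

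This mechanism arranges $8/7$ marriages in expectation at every separated profile, which exceeds the bound of Theorem 5 once $p>4900$.

**8. Conclusions.** The strategy-proof mechanisms form a polytope, defined by (1), (2), (4) and nonnegativity, and its integer points are the deterministic strategy-proof mechanisms. We have shown that, when $p/q^2$ is large, nothing in the convex hull of these integer points improves appreciably on random dictatorship. This holds whether we measure by the stability constraints or by the number of marriages guaranteed at separated profiles. Example 2 shows that the polytope can have fractional extreme points, and that it contains mechanisms which do better. So the integrality of the stable matching polytope has no counterpart for the incentive constraints of the two sides.

We have not determined the order of $\alpha(n,n)$. By Theorem 10 and Corollary 8 it lies between $(2n-1)/n^2$ and $18/\sqrt n$. A lottery that exceeds the lower value must use a mechanism whose outcome depends on entries that are not reciprocated.
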